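\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\HS}{\mathrm{HS}}
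\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\title[Worst case Marchenko--Pastur law]{The exact worst case rate in the
Marchenko--Pastur law for weighted sub-Gaussian samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Y_1,\dots,Y_N\in\R^p$ be independent vectors with i.i.d.\ centered
sub-Gaussian coordinates of variance $1$, with $p/N\to\gamma\in(0,\infty)$.
We compare the empirical spectral distribution (ESD) of
$\frac1N\sum_i w_iY_iY_i^\top$ with the Marchenko--Pastur law associated with
the empirical distribution of the weights, when the weights may depend on the
whole sample. We show that the largest Kolmogorov distance between the two, over
all nonnegative weights, is asymptotic in probability to
$\log N/(2\pi\gamma\sqrt N)$. We also treat weights obtained by rearranging the
quantiles of a fixed law $H$. If $H$ has compact support in $(0,\infty)$ and
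information dimension $d$, the constant is multiplied by $\sqrt d$. If $H$ has
finite support and entropy $\Ent(H)>0$, the largest distance is asymptotic to
$\frac1{\pi\gamma}\sqrt{\Ent(H)\log N/N}$. These constants do not depend on the
law of the coordinates.
\end{abstract}
\maketitle

\section{Model and results}

The spectrum of the weighted sample covariance matrix
$$M_N(w)=\frac1N\sum_{i=1}^N w_iY_iY_i^\top,\qquad w\in[0,\infty)^N,$$
is known very precisely when the weights are independent of the sample. The
limiting ESD goes back to \cite{MP} (see also \cite{SB}). Under regularity
assumptions, local laws show that the Kolmogorov distance between the ESD and its
deterministic approximation is $O(N^{-1+\eps})$ \cite{PY,KY}. Local laws have
recently been extended to vectors with dependent coordinates \cite{FMPW,MM}. For
unitary invariant ensembles and for Wigner matrices, the largest deviation of
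the eigenvalues from their classical locations has been studied up to the sharp
constant \cite{CFLW,BLZ}.

In statistics, however, the weights are usually computed from the data. This is
the case for Maronna's estimators \cite{CPS}, and for trimming procedures such as
the minimum covariance determinant \cite{Rou}. P\'ech\'e \cite{Peche} considered
weights $w_i=\phi(Y_i)$, bounded above and below, for sub-Gaussian vectors. She
proved that the limiting ESD is the same as for independent weights with the
same distribution. In her main example $\phi$ is a discontinuous function of the
norm of a projection of $Y_i$, and the limiting distribution of the weights has
two atoms of mass $1/2$. This raises the question of how far the dependence
between the weights and the sample can move the ESD. We answer it for
sub-Gaussian samples, with the exact constant, and with no restriction on the
form of the dependence.

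\begin{assumption}\label{ass}
\begin{enumerate}
\item $Y_1,\dots,Y_N\in\R^p$ are independent. Their coordinates are i.i.d., with
a fixed centered sub-Gaussian law of variance $1$.
\item $N,p\to\infty$ with $\gamma_N:=p/N\to\gamma\in(0,\infty)$.
\end{enumerate}
\end{assumption}

For a probability measure $H$ on $[0,\infty)$, let $\mu_{\gamma,H}$ be the
Marchenko--Pastur law. Its Stieltjes transform at $z\in\C^+$ is the unique
solution in $\C^+$ of
\begin{equation}\label{eq:MP}
z=-\frac1m+\int\frac{t\,dH(t)}{1+\gamma tm}.
\end{equation}
It has a continuous density on $(0,\infty)$, and $m$ extends continuously to
$(0,\infty)$ \cite{SC}. We set $H_w=\frac1N\sum_i\delta_{w_i}$ and
$\mu_w=\mu_{\gamma_N,H_w}$. Let $F_w$ and $F^{M_N(w)}$ be the distribution
functions of $\mu_w$ and of the ESD of $M_N(w)$, and let
$$K_N(w)=\sup_{x\in\R}\big|F^{M_N(w)}(x)-F_w(x)\big|.$$

\begin{theorem}\label{thm:all}
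Under Assumption \ref{ass}, in probability,
$$\frac{\sqrt N}{\log N}\ \sup_{w\in[0,\infty)^N}K_N(w)\longrightarrow
\frac1{2\pi\gamma}.$$
The limit is the same for the supremum over $[a_1,a_2]^N$, for any fixed
$0\le a_1<a_2$.
\end{theorem}

\begin{remark}
The upper bound applies to any nonnegative weights computed from the sample,
bounded or not. Since $\mu_{\gamma,H}$ depends continuously on $(\gamma,H)$, the
ESD converges in probability to $\mu_{\gamma,H}$ as soon as $H_w\Rightarrow H$ in
probability. This contains the universality theorem of \cite{Peche}. The bound
also gives a local Marchenko--Pastur law, simultaneously for all weights, on
every interval of $\mu_w$-mass much larger than $\log N/\sqrt N$. No regularity
of $\mu_w$ is required.
\end{remark}

We next prescribe the distribution of the weights, and only let their assignment
to the vectors depend on the data. Let $\cW_N(H)$ be the set of all
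rearrangements of the vector of quantiles of $H$ of orders $(i-\frac12)/N$,
$1\le i\le N$. Let $\Ent$ denote the Shannon entropy, with natural logarithms.
The information dimension of $H$ \cite{Ren} is
$$d(H)=\lim_{\delta\to0}\frac{\Ent(\lfloor\xi/\delta\rfloor)}{\log(1/\delta)},
\qquad \xi\sim H,$$
when this limit exists. It equals $1$ for the uniform law on an interval.

\begin{theorem}\label{thm:H}
Under Assumption \ref{ass}, the following limits hold in probability.
\begin{enumerate}
\item[(a)] If $H$ has finite support in $[0,\infty)$ and at least two atoms, then
$$\sqrt{\frac N{\log N}}\ \max_{w\in\cW_N(H)}K_N(w)\longrightarrow
\frac{\sqrt{\Ent(H)}}{\pi\gamma}.$$
\item[(b)] If $H$ has compact support in $(0,\infty)$ and $d(H)$ exists, then
$$\frac{\sqrt N}{\log N}\ \max_{w\in\cW_N(H)}K_N(w)\longrightarrow
\frac{\sqrt{d(H)}}{2\pi\gamma}.$$
\end{enumerate}
Let $E>0$ be a fixed point at which the density of $\mu_{\gamma,H}$ is positive.
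Both limits are unchanged if $K_N(w)$ is replaced with $F^{M_N(w)}(E)-F_w(E)$, or
with its opposite.
\end{theorem}

\begin{remark}
For the two point law of \cite{Peche}, the constant in (a) is
$\sqrt{\log2}/(\pi\gamma)$, whatever the two distinct values. The law
$H=(1-\alpha)\delta_0+\alpha\delta_1$ corresponds to the worst subsample of size
about $\alpha N$. The extremal weights are allowed to depend on the whole sample:
we do not claim that a rule $w_i=\phi(Y_i)$, or any particular robust estimator,
attains these rates.
\end{remark}

Let us describe the closest earlier results. For bounded weights and, say,
Gaussian entries, a uniform law with a weaker rate can be deduced from the
concentration inequalities of \cite{GZ} and a union bound. Chatterjee and Ledoux
\cite{CL} showed that most principal submatrices of a given large size have
nearly the same ESD. The joint Gaussian fluctuations of finitely many overlapping
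submatrices are described in \cite{Bor,DP}. Optimization over all submatrices
has been studied for extreme eigenvalues and singular values, see e.g.\
\cite{DJPY,Sh}. For a single Gaussian Wishart matrix, the large deviations of the
number of eigenvalues above a level were computed in \cite{MV} by Coulomb gas
methods. We are not aware of an earlier determination of the rates in Theorems
\ref{thm:all} and \ref{thm:H}. They require sharp estimates for events of
probability $e^{-cN}$ or less, which local laws do not provide, in a model
without an explicit eigenvalue density.

The constants can be explained as follows. We reveal the rows of the data matrix
one at a time. When $k$ rows remain, the next one adds a term of variance about
$1/(\pi^2k)$ to the eigenvalue counting function. Only the rows with
$k\gg\sqrt N$ can contribute to a deviation much larger than $\sqrt N$, so that
the effective variance is $\log N/(2\pi^2)$. The maximum of $e^s$ independent
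Gaussian variables with this variance is about $\frac1\pi\sqrt{s\log N}$. For
finitely many values of the weights, $s=N\Ent(H)$, as in a random energy model
\cite{Der}. For continuous weights, the terms attached to $w$ and $w'$ decorrelate
when $|w-w'|^2\gg k$. One then finds a branching random walk, in which each weight
is resolved up to $N^{-1/4}$, and $s=\frac14N\log N$.

Section \ref{sec:prel} contains deterministic estimates. In Section
\ref{sec:flow} we write the counting function as a sum of quadratic forms, outside
an event of exponentially small probability. We use a discrete version of the
method of characteristics (see \cite{HL,vSW}). Moving the spectral parameter at
each rank one update is also the idea of the barrier method of \cite{BSS}. In
Section \ref{sec:uni} we replace the quadratic forms with Gaussian variables, by
an interpolation in the spirit of \cite{CH,Cha,NPV}. The upper and lower bounds
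are proved in Sections \ref{sec:upper} and \ref{sec:lower}.

\section{Some preliminary lemmas}\label{sec:prel}

We write $\ell=\log N$ and always assume that $N$ is large. The constants $c,C$
may change from line to line. They do not depend on $N$ or on the weights. We
denote by $\|\cdot\|$, $\|\cdot\|_\HS$, $\|\cdot\|_1$ the operator,
Hilbert--Schmidt and trace norms, and by $\av$ the average over $1\le i\le N$.
Logarithms are principal. Let $Y=[Y_1,\dots,Y_N]$ and $W=\diag(w)$. We set
$$\cN(w)=\#\{\text{eigenvalues of }M_N(w)\text{ in }(1,\infty)\},\qquad
\cN_0(w)=p\,\mu_w((1,\infty)),$$
and $\Delta=\cN-\cN_0$. The function $\cN$ is nondecreasing in each $w_i$. By
scaling,
\begin{equation}\label{eq:scale}
p\big(F_w(E)-F^{M_N(w)}(E)\big)=\Delta(w/E),\qquad
pK_N(w)=\sup_{E>0}|\Delta(w/E)|.
\end{equation}

Let $y$ have independent centered sub-Gaussian coordinates of variance $1$, and
let $Q(A)=y^\top Ay-\tr A$. We use the Hanson--Wright inequality \cite{RV} in the
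two forms
\begin{gather}
\Prob\big(|Q(A)|>\sqrt x\,\|A\|_\HS+x\|A\|\big)\le Ce^{-cx}
\qquad(A\text{ complex},\ x>0),\label{eq:HW}\\
\log\E e^{Q(A)}\le C\|A\|_\HS^2\qquad(A\text{ real},\ \|A\|\le c).\label{eq:HW2}
\end{gather}
The constants depend only on the sub-Gaussian norm.

\subsection{The Marchenko--Pastur law as a function of the weights}
Set $\vartheta(t)=(1+t)^{-1/2}$. For $z=1+\ii\eta$ with $0<\eta\le1$, define the
smoothed count
$$\Psi_0(w)=p+\frac p\pi\int\Imag\log(x-z)\,d\mu_w(x).$$

\begin{lemma}\label{lem:det}
The following holds for all $w,w'\in[0,\infty)^N$.
\begin{enumerate}
\item[(i)] The density of $\mu_w$ on $(0,\infty)$ is at most $C/x$. Hence
$0\le\cN_0(\lambda w)-\cN_0(w)\le CN\log\lambda$ for $\lambda\ge1$.
\item[(ii)] $|\cN_0(w)-\cN_0(w')|\le CN\max_i|\vartheta(w_i)-\vartheta(w_i')|$.
\item[(iii)] If $\eta\ge1/N$, then
$\sum_i(1+w_i)|\partial_i^2\Psi_0(w)|^{1/2}\le CN$.
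\end{enumerate}
\end{lemma}

\begin{proof}
Let $m$ be the Stieltjes transform of $\mu_w$ at some $z\in\C^+$. Put
$a_i=(1+\gamma_Nmw_i)^{-1}$ and $u_i=mw_ia_i$, so that $a_i=1-\gamma_Nu_i$.
Equation \eqref{eq:MP} reads $\av(u)=1+zm$. Taking imaginary parts in this
identity and in \eqref{eq:MP}, we get
\begin{equation}\label{eq:id}
\av(w|a|^2)=\frac{\Imag(zm)}{\Imag m},\qquad
\sigma:=1-\gamma_N\av(|u|^2)=\frac{|m|^2\Imag z}{\Imag m}>0.
\end{equation}
Thus $\av(|u|^2)$, $\av(|a|^2)$ and $|zm|$ are bounded by $C$. This proves (i).

Let now $z=1+\ii\eta$, so that $|m|\le C$ and $\eta|m|\le\sigma\le1$. Since
$|1-\gamma_N\av(u^2)|\ge\sigma$, the implicit function theorem shows that $m$ is
smooth in $w$, with
$$\partial_im=-\frac{m^2a_i^2}{N(1-\gamma_N\av(u^2))}.$$
We have
$$p\int\log(x-z)\,d\mu_w(x)=\sum_i\log(1+\gamma_Nmw_i)-p\log m-p(1+zm).$$
Indeed, the right side is stationary in $m$ by \eqref{eq:MP}. So both sides have
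derivative $-pm$ in $z$, and their difference vanishes as $z\to\ii\infty$. By
stationarity again,
$$\pi\,\partial_i\Psi_0=\gamma_N\Imag(ma_i)=\gamma_N|a_i|^2\Imag m\ge0.$$
With \eqref{eq:id} this gives
$$\sum_i\partial_i\Psi_0\le CN,\qquad\sum_iw_i\partial_i\Psi_0\le CN|m|,\qquad
\sum_iw_i^2\partial_i\Psi_0\le CN/|m|.$$
By the Cauchy--Schwarz inequality, $\sum_i(1+w_i)^{3/2}\partial_i\Psi_0\le CN$.
Since $|\vartheta'(t)|=\frac12(1+t)^{-3/2}$, the bound (ii) holds for $\Psi_0$,
uniformly in $\eta$. We then let $\eta\to0$.

Differentiating once more, we find
$$(1+w_i)|\partial_i^2\Psi_0|^{1/2}\le C(1+w_i)|ma_i|
+C\frac{(1+w_i)|m||a_i|^2}{\sqrt{N\sigma}}.$$
The first term equals $C(|ma_i|+|u_i|)$ and has bounded average. By
\eqref{eq:id}, $|m|\av(w|a|^2)\le|m|+\sigma$. The average of the second term is
therefore at most $C(|m|+\sigma)/\sqrt{N\sigma}\le C(N\eta)^{-1/2}$. This proves
(iii).
\end{proof}

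\subsection{An additive model}
Let $w\in(0,\infty)^N$. By Sylvester's law of inertia, $\cN(w)$ is the number of
positive eigenvalues of $\frac1NY^\top Y-W^{-1}$. The deterministic approximation
of the ESD of this matrix \cite{MP,SB} is the probability measure $\nu_w$ whose
Stieltjes transform at $\zeta\in\C^+$ is the unique solution $g\in\C^+$ of
\begin{equation}\label{eq:g}
g=\av\Big(\frac1{\gamma_Nb-1/w-\zeta}\Big),\qquad b=\frac1{1+g}.
\end{equation}

\begin{lemma}\label{lem:add}
One has $\nu_w(\{0\})=0$, $N\nu_w((0,\infty))=\cN_0(w)$, and
\begin{equation}\label{eq:logpot}
N\int\log(x-\zeta)\,d\nu_w(x)=\sum_i\log\Big(\gamma_Nb-\frac1{w_i}-\zeta\Big)
+p\big(\log(1+g)-bg\big).
\end{equation}
\end{lemma}

\begin{proof}
For $x$ close to $0$, define $w^x$ by $1/w^x_i=1/w_i+x$. Apply the inertia
identity to a Gaussian matrix of size $rp\times rN$, each weight $w_i^x$ being
repeated $r$ times, and let $r\to\infty$. The convergence theorems of
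\cite{MP,SB} for the two models give $N\nu_w((x,\infty))=\cN_0(w^x)$ whenever $x$
is not an atom of $\nu_w$. The right side is continuous in $x$ by Lemma
\ref{lem:det}, and the first two claims follow. The right side of
\eqref{eq:logpot} is stationary in $g$. Hence both sides have derivative $-Ng$ in
$\zeta$, and their difference vanishes as $\zeta\to\ii\infty$.
\end{proof}

\subsection{Truncation}\label{sec:trunc}
Replace the entries of $Y$ of modulus larger than $\ell/2$ with $0$, then center
and normalize them. Call the new matrix $\hat Y$. Its entries are bounded by
$\ell$ and have bounded sub-Gaussian norm. With probability tending to $1$, the
matrix $Y-\varsigma_N\hat Y$ has rank at most one, for a deterministic
$\varsigma_N=1+O(e^{-c\ell^2})$. By interlacing of singular values and Lemma
\ref{lem:det}(i), we then have
$\Delta_Y(w)=\Delta_{\hat Y}(\varsigma_N^2w)+O(1)$ for all $w$.

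\emph{From now on we assume that the entries are bounded by $\ell$.} In exchange,
the statements at a fixed point $E$ will be proved along an arbitrary
deterministic sequence $E_N\to E$.

\section{Analysis of the Sherman--Morrison recursion}\label{sec:flow}

Let $y_0,\dots,y_{p-1}\in\R^N$ be the rows of $Y$. Put
$\cF_j=\sigma(y_l,\,l<j)$ and $Q_j(A)=y_j^\top Ay_j-\tr A$. We fix a number $S$
and two scales:
$$N\le S\le N\ell^2,\qquad\kappa=\sqrt{S\log\ell},\qquad
\kappa_*=\sqrt S\,\ell^{20}.$$
Let $w\in(0,\infty)^N$ be deterministic. By Lemma \ref{lem:add}, the function
$\eta\mapsto N\eta\Imag g(\ii\eta)$ increases continuously from $0$ to $N$. We
choose $\eta$ at which it equals $\kappa$, and write $g,b$ for the values at
$\zeta=\ii\eta$. Let $\rho=|b|\Imag g\in(0,1]$. For $0\le j\le p$, define
$$T_j=\frac1N\sum_{l<j}y_ly_l^\top-W^{-1},\qquad
\zeta_j=\ii\eta-\frac{p-j}Nb,\qquad B_j=\frac bN(T_j-\zeta_j)^{-1},$$
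$$\kappa_j=N\Imag\zeta_j\Imag g=\kappa+(p-j)\rho^2,\qquad
h_j=\frac{\rho^2}{\kappa_j}=\frac1{p-j+\kappa/\rho^2}.$$
By \eqref{eq:g}, $\tr B_0=bg=1-b$. We set $e_j=\tr B_j-\tr B_0$. The matrix $B_j$
is diagonal in a real orthonormal basis, and
$|\lambda-\zeta|^{-2}=\Imag\frac1{\lambda-\zeta}/\Imag\zeta$ for real $\lambda$.
Therefore
\begin{equation}\label{eq:norms}
\|B_j\|\le\frac\rho{\kappa_j}=\frac{h_j}\rho,\qquad
\big|\|B_j\|_\HS^2-h_j\big|\le h_j\frac{|e_j|}\rho.
\end{equation}
Since $\kappa_{j+1}=(1-h_j)\kappa_j$, we also have
\begin{equation}\label{eq:sums}
\sum_{i\le l<j}h_l\le\log\frac{\kappa_i}{\kappa_j},\qquad
\sum_{l<j}\frac{h_l}{\kappa_l^a}\le\frac1{\kappa_j^a}\quad(a=1,2).
\end{equation}
Finally, define the real symmetric $\cF_j$-measurable matrices
$$D_j=D_j(w)=\mathbf 1_{\kappa_j\ge\kappa_*}\,\Imag(B_j-\diag B_j).$$
They have zero diagonal and satisfy $\|D_j\|\le2/\kappa_*$.

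Let $w'$ be a rearrangement of $w$, possibly equal to $w$. It has the same
parameters $\eta,b,\rho,\kappa_j,h_j$. We write $B_j',e_j'$ for the quantities
attached to $w'$. The symbol $t_j$ stands for either $\tr B_jB_j'$ or
$\tr B_j\overline{B_j'}$, and we put $\hat t_j=t_0/(1-jt_0)$. Since
$|t_0|\le h_0\le1/p$ and $1/h_j=1/h_0-j$, we have $|\hat t_j|\le h_j$.

\begin{proposition}\label{prop:flow}
With probability at least $1-e^{-4S}$, the following holds for all $j\le p$ and
for both choices of $t_j$:
\begin{enumerate}
\item[(a)] $|e_j|+|e_j'|\le C\rho\sqrt S/\kappa_j$;
\item[(b)] $|t_j-\hat t_j|\le Ch_j\,\ell\sqrt S/\kappa_j$;
\item[(c)] $\|\diag B_j\|_\HS^2\le2/p+Ch_j\sqrt S/\kappa_j$;
\item[(d)] $\big|\pi\Delta(w)-\sum_{l<p}y_l^\top D_ly_l\big|\le C\sqrt{S\log\ell}$.
\end{enumerate}
\end{proposition}

\subsection{Control of the quadratic forms}
Fix a diagonal matrix $\Lambda$ with entries $\pm1$. In the rest of this section,
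$Q_j$ is applied to a bounded number of $\cF_j$-measurable matrices, one of which
depends on $\Lambda$. Let $\chi_j\ge1$ be the smallest number such that
$$|Q_j(A)|\le\sqrt{\chi_j}\,\|A\|_\HS+\chi_j\|A\|$$
for each of these matrices $A$. By \eqref{eq:HW}, $\E[e^{c\chi_j}\mid\cF_j]\le C$.
As $p\le CS$, Markov's inequality shows that
\begin{equation}\label{eq:energy}
\sum_{j<p}\chi_j\le CS
\end{equation}
with probability at least $1-e^{-5S}$. With probability at least $1-e^{-4S}$,
this holds for all $2^N$ choices of $\Lambda$. We work on this event, and the
remainder of the proof is deterministic.

Put $q_j=\sqrt{\chi_j/\kappa_j}+\chi_j/\kappa_j$. The Cauchy--Schwarz inequality,
\eqref{eq:sums}, \eqref{eq:energy} and $\kappa\ge\sqrt S$ give
\begin{equation}\label{eq:qsum}
\sum_{i\le l<j}\rho q_l\le C\sqrt{S\Big(1+\log\frac{\kappa_i}{\kappa_j}\Big)},
\qquad\sum_{l<j}h_lq_l\le\frac{C\rho\sqrt S}{\kappa_j}.
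\end{equation}

\subsection{One step of the recursion}
We drop the index $j$ from $B,e,h,q,\chi,t,y,Q$. Note that
$h\le1/\kappa_j\le q$. Let
$$\tilde B=\frac bN(T_j-\zeta_{j+1})^{-1}=B(I-B)^{-1}=B+B\tilde B.$$
By the Sherman--Morrison formula,
\begin{equation}\label{eq:SM}
B_{j+1}-B_j=B\tilde B-P,\qquad P=\frac{\tilde Byy^\top\tilde B}{1+\omega},\qquad
1+\omega:=b+y^\top\tilde By.
\end{equation}
Bounding $|1+\omega|/|b|$ from below by the imaginary part of $(1+\omega)/b$, we
get
\begin{equation}\label{eq:P}
\|P\|_1=\frac{|\tilde By|^2}{|1+\omega|}\le\frac\rho{\kappa_{j+1}}\le\frac{2h}\rho.
\end{equation}
Assume that $|e|\le\rho/4$. Then $B$ and $\tilde B$ have operator norm
$O(h/\rho)$ and Hilbert--Schmidt norm $O(\sqrt h)$. Hence $Q(B)=O(\rho q)$, while
$Q$ is $O(hq)$ on a product of two such matrices. Since $b+\tr B_0=1$,
\begin{equation}\label{eq:omega}
\omega=e+Q(B)+O\big(h(1+q)\big)=e+O(\rho q).
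\end{equation}

\begin{lemma}\label{lem:step}
Assume that $|e|\le\rho/4$ and let $\tau=\tr B^2$. For
$A\in\{I,\Lambda,B',\overline{B'}\}$,
\begin{gather}
|\tr A(B_{j+1}-B_j)|\le C\|A\|\,h\,(q+|e|),\label{eq:s1}\\
e_{j+1}=(1+\tau)e-Q(B^2-\tau B)+O\big(h|e|^2+h\chi/\kappa_j\big).\label{eq:s2}
\end{gather}
If moreover $|e'|\le\rho/4$, then, with $r=q+|e|+|e'|$,
\begin{equation}\label{eq:s3}
t_{j+1}=t+t^2+O(h^2r/\rho).
\end{equation}
\end{lemma}

\begin{proof}
Both $\tr AB\tilde B$ and $y^\top\tilde BA\tilde By$ equal
$\tr AB^2+O(\|A\|hq)$, and $|\tr AB^2|\le C\|A\|h$. If $|\omega|\le1/2$, then
\eqref{eq:s1} follows from \eqref{eq:SM} and \eqref{eq:omega}. If
$|\omega|>1/2$, then $\rho q\ge c$, and \eqref{eq:P} gives
$\|B_{j+1}-B_j\|_1\le Ch/\rho\le Chq$. This proves \eqref{eq:s1}. Since
$|\tilde By|^2\le Ch(1+q)$, the same two cases show that
\begin{equation}\label{eq:P2}
\|P\|_1\le Ch(1+q).
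\end{equation}

Let $c_0>0$ be so small that $q\le c_0$ implies $|\omega|\le1/2$. If $q>c_0$,
then $q\le C\chi/\kappa_j$. Each of $e_{j+1}-e$, $\tau e$ and $Q(B^2-\tau B)$ is
then $O(hq)$, and \eqref{eq:s2} holds. If $q\le c_0$, then
$q^2\le C\chi/\kappa_j$ and
\begin{align*}
e_{j+1}-e&=\tau-\frac{\tau+Q(B^2)}{1+\omega}+O(h/\kappa_j)\\
&=\tau\omega-Q(B^2)+O\big(h|\omega|^2+hq|\omega|+h/\kappa_j\big).
\end{align*}
Inserting \eqref{eq:omega} gives \eqref{eq:s2}.

For \eqref{eq:s3} we take $t=\tr BB'$. The other case is identical, with all
primed quantities conjugated. In $t_{j+1}-t$, the two terms which are linear in
the increments are $O(h^2r/\rho)$, by \eqref{eq:s1} for $w$ and for $w'$. We have
$\|B\tilde B\|\le Ch/\kappa_j$ and $\|B\tilde B\|_1\le Ch$. By \eqref{eq:P2}, the
trace of the product of the increments is thus $\tr PP'+O(h^2q)$. If $q>c_0$,
then $|\tr PP'|+|t|^2\le Ch^2q/\rho$ by \eqref{eq:P} and \eqref{eq:P2}. If
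$q\le c_0$, then
\[
\tr PP'=\frac{(y^\top\tilde B\tilde B'y)^2}{(1+\omega)(1+\omega')}
=\frac{(t+O(hq))^2}{(1+\omega)(1+\omega')}=t^2+O(h^2r).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:flow}}

\emph{Proof of (a).} A direct use of Gronwall's lemma would lose a factor
$\sqrt\ell$, which we cannot afford. We use instead that the noise and the
damping in \eqref{eq:s2} are governed by the same quantity
$$v=2\|\Imag B\|_\HS^2=\|B\|_\HS^2-\Real\tau.$$
Let $\beta$ be an eigenvalue of $B$. Then
$\Imag(b/\beta)=-N\Imag\zeta_j=\Imag(b)/h$, so that $1/\beta-1/h$ is a real
multiple of $1/b$. Since $\Imag(1/b)=\rho/|b|$, we get
$|\Imag(1/\beta)|=\rho|1/\beta-1/h|$, that is,
$|\beta^2-h\beta|=(h/\rho)|\Imag\beta|$. Therefore
$$\|B^2-hB\|_\HS=\frac h\rho\|\Imag B\|_\HS.$$
Assume that $|e|\le\rho/4$, so that $v\le3h\le1$. We have
$\tau-\|B\|_\HS^2=2\ii\tr(B\Imag B)$. With \eqref{eq:norms}, this gives
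$|\tau-h|\le C\sqrt{hv}+h|e|/\rho$. Hence
$$\|B^2-\tau B\|_\HS\le\frac{Ch}\rho\big(\sqrt v+\sqrt h\,|e|\big),\qquad
\|B^2-\tau B\|\le\frac{Ch}{\kappa_j}.$$
Also $|1+\tau|\le1+\Real\tau+|\tau|^2\le1+h-v+h|e|/\rho+Ch^2$.

Put $x_j=\kappa_j|e_j|/\rho$ and multiply \eqref{eq:s2} by
$\kappa_{j+1}/\rho=(1-h)\kappa_j/\rho$. We use the relations
$$|e|^2=\frac{hx_j^2}{\kappa_j},\qquad h^2x_j\le\frac1{\kappa_j},\qquad
\sqrt{\chi h}\,|e|\le\frac\chi{\kappa_j}+|e|^2,$$
and obtain
$$x_{j+1}\le(1-v)x_j+C\sqrt{\chi v}+C\frac\chi{\kappa_j}+C\frac{hx_j^2}{\kappa_j}.$$
Now $C\sqrt{\chi v}\le v\sqrt S+C^2\chi/\sqrt S$. So $X_j=\max(x_j,\sqrt S)$
satisfies $X_0=\sqrt S$ and
$$X_{j+1}\le X_j+C\frac{\chi_j}{\sqrt S}+C\frac{h_jX_j^2}{\kappa_j}.$$
Suppose that $X_l\le L\sqrt S$ for all $l\le j$, with $L$ a constant. Since
$\sqrt S=o(\kappa)$, we have $|e_l|\le\rho/4$ for these $l$. By \eqref{eq:sums}
and \eqref{eq:energy}, $X_{j+1}\le C_1\sqrt S+CL^2S/\kappa$, where $C_1$ does not
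depend on $L$. The induction closes for $L=2C_1$. The same argument applies to
$w'$.

\smallskip
\emph{Proof of (b).} We have $\hat t_{j+1}=\hat t_j+\hat t_j^2+O(h_j^3)$, and
$|t_j|\le h_j(1+r_j/\rho)$ and $|t_j|\le 2h_j$ by \eqref{eq:norms}. Hence
\eqref{eq:s3} gives
$$|t_{j+1}-\hat t_{j+1}|\le(1+2h_j)|t_j-\hat t_j|+Ch_j^2r_j/\rho.$$
Since $1+2h_j\le(h_{j+1}/h_j)^2$, we deduce that
$$|t_j-\hat t_j|\le Ch_j^2\sum_{l<j}\frac{r_l}\rho
=\frac{Ch_j}{\kappa_j}\sum_{l<j}\rho r_l.$$
The last sum is $O(\ell\sqrt S)$ by (a), \eqref{eq:sums} and \eqref{eq:qsum}.

\smallskip
\emph{Proof of (c).} By \eqref{eq:s1}, \eqref{eq:qsum} and (a), we have
$|\tr\Lambda(B_j-B_0)|\le C\rho\sqrt S/\kappa_j$ for every $\Lambda$. Treating
real and imaginary parts separately, we get
$\sum_i|(B_j-B_0)_{ii}|\le C\rho\sqrt S/\kappa_j$. Each term of this sum is at
most $2h_j/\rho$, and $\|B_0\|_\HS^2=h_0\le1/p$. This proves (c).

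\smallskip
\emph{Proof of (d).} Let $L_j=\tr\log(T_j-\zeta_j)$. We first move $\zeta_j$ to
$\zeta_{j+1}$ and then add the row $y_j$:
$$L_{j+1}-L_j=\tr\log(I-B_j)
+\log\Big(1+\frac1Ny_j^\top(T_j-\zeta_{j+1})^{-1}y_j\Big).$$
The first term is $-bg-e_j+O(h_j)$. The number in the second logarithm is
$(1+g)(1+\omega_j)$. Its argument and that of $1+g$ lie in $[0,\pi)$, so the
second term equals $\log(1+g)+\log(1+\omega_j)$. We have
$\Imag\log(1+\omega)=\Imag\omega+O(\min(|\omega|,|\omega|^2))$ and
$\min(q_j,q_j^2)\le C\chi_j/\kappa_j$. By \eqref{eq:omega},
$$\Imag(L_{j+1}-L_j)=\Imag\big(\log(1+g)-bg\big)+\Imag Q_j(B_j)
+O\big(|e_j|^2+\chi_j/\kappa_j\big).$$
The errors add up to $O(S/\kappa)$. The sum over $i$ in \eqref{eq:logpot} is
$L_0$, so that
\begin{equation}\label{eq:Lp}
\Imag\Big(L_p-N\int\log(x-\ii\eta)\,d\nu_w(x)\Big)
=\sum_{j<p}\Imag Q_j(B_j)+O(\sqrt S).
\end{equation}
For real $x$, one has the elementary expansion
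$$\pi\mathbf 1_{x>0}=\pi+\Imag\log(x-\ii\eta)+\eta\Real\frac1{x-\ii\eta}
+O\Big(\eta\Imag\frac1{x-\ii\eta}\Big).$$
We sum it over the eigenvalues of $T_p$ and subtract its integral against
$N\nu_w$. By (a), $|\frac1N\tr(T_p-\ii\eta)^{-1}-g|\le\Imag g$. By Lemma
\ref{lem:add}, the left side of \eqref{eq:Lp} is thus $\pi\Delta(w)+O(\kappa)$.

On the right side of \eqref{eq:Lp}, the indices with $\kappa_j<\kappa_*$
contribute $O(\sqrt{S\log\ell})$, by \eqref{eq:qsum}. By (c),
$\sum_{j<p}\|\diag B_j\|_\HS^2\le C$. So \eqref{eq:energy} and the
Cauchy--Schwarz inequality give $\sum_j|Q_j(\diag B_j)|\le C\sqrt S$. This proves
(d). \qed

\medskip
We record a bound on the variances. Take $w'=w$ and $t_j=\tr B_j^2$. The map
$t\mapsto t/(1-jt)$ sends the disc $|t|\le1/p$ onto the disc with diameter
$[-\frac1{p+j},\frac1{p-j}]$. Hence $\Real\hat t_j\ge-1/p$. Moreover
$2\|D_j\|_\HS^2\le\|B_j\|_\HS^2-\Real t_j$. On the event of Proposition
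\ref{prop:flow}, we deduce that
\begin{equation}\label{eq:var}
2\|D_j\|_\HS^2\le\sigma_j^2:=\frac{1+1/\ell}{\max(p-j,\kappa_*)}+\frac1p
\qquad(j<p).
\end{equation}
Since $\kappa_*\ge\sqrt N\ell^{20}$, we have $\sum_{j<p}\sigma_j^2\le\ell/2$.

\section{Universality}\label{sec:uni}

We now compare a family of quadratic forms with a Gaussian process. The estimate
depends neither on the dimension nor on the size of the family.

\begin{proposition}\label{prop:comp}
Let $y$ have independent centered sub-Gaussian coordinates of variance $1$,
bounded by $K\ge1$. Let $(A_v)$ be a finite family of real symmetric matrices
with zero diagonal, with $\|A_v\|\le\eps\le c$ and $\|A_v\|_\HS\le\sigma$. Let
$(G_v)$ be a centered Gaussian vector with $\E G_vG_{v'}=2\tr A_vA_{v'}$. Then,
for every probability measure $\nu$ on the indices,
$$\Big|\E\log\int e^{y^\top A_vy}d\nu(v)-\E\log\int e^{G_v}d\nu(v)\Big|
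\le CK^5\sqrt\eps\,(1+\sigma^2).$$
The constants depend only on the sub-Gaussian norm.
\end{proposition}

We begin with an elementary lemma. Let $\psi(x)=x^2\min(1,|x|)$.

\begin{lemma}\label{lem:tilt}
Let $X$ be a real function on a finite probability space with expectation
$\langle\cdot\rangle_0$. Let
$\langle\cdot\rangle_1=\langle\,\cdot\,e^X\rangle_0/\langle e^X\rangle_0$ and
$R=\langle\psi(X)\rangle_0+\langle\psi(X)\rangle_1$. Then
$$|\langle X\rangle_1-\langle X\rangle_0-\Var_0X|\le CR,\qquad
|\Var_1X-\Var_0X|\le CR.$$
\end{lemma}

\begin{proof}
If $R\ge1/2$, the first bound follows from $|x|,x^2\le1+\psi(x)$. Assume that
$R<1/2$. Then $\{|X|\le1\}$ has probability at least $1/2$ under both measures.
So $Z=\langle e^X\rangle_0=1/\langle e^{-X}\rangle_1$ lies in $[1/(2e),2e]$, and
$\langle\psi(X)(1+e^X)\rangle_0\le CR$. Let $m_k=\langle X^k\rangle_0$. We have
$m_1^2\le m_2\le CR^{2/3}$. Both $e^x-1-x-x^2/2$ and $xe^x-x-x^2$ are
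$O(\psi(x)(1+e^x))$. Hence
$$Z=1+m_1+O(R^{2/3}),\qquad Z\langle X\rangle_1=m_1+m_2+O(R),$$
which gives $\langle X\rangle_1=m_1+m_2-m_1^2+O(R)$. This is the first bound.
Exchanging the two measures and replacing $X$ with $-X$ gives the same bound with
$\Var_1X$. The second bound follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
Take $G$ independent of $y$. For $s\in[0,1]$, let
$U_v=\sqrt s\,y^\top A_vy+\sqrt{1-s}\,G_v$ and
$\varphi(s)=\E\log\int e^{U_v}d\nu$. Let $\langle\cdot\rangle$ be the average
over independent $v,v'$ with law $\tilde\nu$ proportional to $e^{U}\nu$. Gaussian
integration by parts gives
$$\varphi'(s)=\frac1{4s}\sum_i\E\,y_i\langle\xi_i\rangle
-\E\langle\tr A_v^2-\tr A_vA_{v'}\rangle,\qquad\xi_i=2\sqrt s\,(A_vy)_i.$$
Fix $i$, and fix all variables except $y_i$. As the diagonals vanish, $\xi_i$
does not depend on $y_i$, and $U_v$ is affine in $y_i$ with slope $\xi_i$. Let
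$m(a)$, $V(a)$, $R(a)$ be the mean of $\xi_i$, the variance of $\xi_i$ and the
mean of $\psi(\xi_i)$ under $\tilde\nu$, when $y_i=a$. For $|a|,|a'|\le K$, Lemma
\ref{lem:tilt} with $X=(a-a')\xi_i$ gives
\begin{align*}
|m(a)-m(a')-(a-a')V(a')|&\le CK|a-a'|\,(R(a)+R(a')),\\
|V(a)-V(a')|&\le CK\,(R(a)+R(a')).
\end{align*}
For independent copies $a,a',a''$ of $y_i$, we deduce that
\begin{align*}
\E\,am(a)&=\tfrac12\E(a-a')(m(a)-m(a'))\\
&=\tfrac12\E(a-a')^2V(a'')+O(K^3\E R(a))=\E V(a)+O(K^3\E R(a)).
\end{align*}
We sum over $i$ and use $\psi(\xi_i)\le8s\,\psi((A_vy)_i)$. This yields
\begin{equation}\label{eq:phi}
\varphi'(s)=\E\langle Q(A_v^2)-Q(A_vA_{v'})\rangle
+O\Big(K^3\,\E\Big\langle\sum_i\psi((A_vy)_i)\Big\rangle\Big).
\end{equation}

By Jensen's inequality, the relative entropy of $\tilde\nu$ with respect to $\nu$
is at most $\log\int e^{2U}d\nu-2\log\int e^Ud\nu$. By \eqref{eq:HW2} and
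$\E U_v=0$, its expectation is at most $C\sigma^2$. The entropy inequality then
gives, for any function $f(v,v',y)$ and any $\lambda>0$,
\begin{equation}\label{eq:ent}
\lambda\,\E\langle f\rangle\le C\sigma^2+\max_{v,v'}\log\E e^{\lambda f(v,v',y)}.
\end{equation}
We have $\|A_vA_{v'}\|\le\eps^2$ and $\|A_vA_{v'}\|_\HS\le\eps\sigma$. Taking
$\lambda=1/\eps$ and using \eqref{eq:HW2}, we find that
$\E\langle Q(A_vA_{v'})\rangle$ and $\E\langle Q(A_v^2)\rangle$ are
$O(\eps\sigma^2)$. In particular $\E\langle|A_vy|^2\rangle\le C\sigma^2$.

For the last term of \eqref{eq:phi}, we use
$\psi(x)\le2\sqrt\eps\,x^2+4(|x|-\sqrt\eps)_+^2$. Let $f_v(y)$ be the Euclidean
distance from $A_vy$ to the cube $\{x:\max_i|x_i|\le\sqrt\eps\}$. Then
$$\sum_i\psi((A_vy)_i)\le2\sqrt\eps\,|A_vy|^2+4f_v(y)^2,\qquad
\E f_v^2\le\frac1\eps\sum_i\E(A_vy)_i^4\le C\eps\sigma^2.$$
The function $f_v$ is convex and $\eps$-Lipschitz. Talagrand's inequality for
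convex Lipschitz functions of bounded independent variables \cite{Tal} gives
$\E\exp(c(f_v-\E f_v)^2/(K\eps)^2)\le2$. We apply \eqref{eq:ent} to $f_v^2$ with
$\lambda=c/(2K^2\eps^2)$, and obtain
$\E\langle f_v^2\rangle\le C\eps\sigma^2+CK^2\eps^2(1+\sigma^2)$. Thus
$|\varphi'(s)|\le CK^5\sqrt\eps(1+\sigma^2)$.
\end{proof}

\begin{corollary}\label{cor:lap}
In the setting of Section \ref{sec:flow}, let $\Omega_j\in\cF_j$ be an event on
which \eqref{eq:var} holds for the index $j$. Let
$\Xi(w)=\sum_{j<p}\mathbf 1_{\Omega_j}y_j^\top D_jy_j$. Then
$$\log\E e^{\lambda\Xi(w)}\le\frac{\lambda^2\ell}4+\frac{CN}{\ell^2}\qquad
\text{for }|\lambda|\le\sqrt S.$$
\end{corollary}

\begin{proof}
Let $A$ be a single matrix as in Proposition \ref{prop:comp}. Apply the
proposition to $r$ copies of $A$ acting on disjoint blocks of coordinates, with
$\nu$ uniform, and let $r\to\infty$. The law of large numbers on one side and
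Jensen's inequality on the other give
$$\log\E e^{y^\top Ay}\le\|A\|_\HS^2+CK^5\sqrt\eps\,(1+\sigma^2).$$
We use this conditionally on $\cF_j$, with $A=\lambda\mathbf 1_{\Omega_j}D_j$,
$K=\ell$ and $\eps=2\ell^{-20}$. The bound becomes
$\lambda^2\sigma_j^2/2+C\ell^{-5}(1+S\sigma_j^2)$. It remains to sum over $j$.
\end{proof}

\section{Proof of the upper bounds}\label{sec:upper}

We extend $\cN$ and $\cN_0$ to $[0,\infty]^N$ by taking limits along
$\min(w,L)$, $L\to\infty$. The monotonicity of $\cN$ and Lemma \ref{lem:det}(ii)
are preserved. Recall that the entries have been truncated.

\begin{proposition}\label{prop:tail}
Fix $c,\eps>0$. For $N$ large, for all $s\in[cN,N\ell^2]$ and all deterministic
$w\in[0,\infty]^N$,
$$\Prob\big(\pi|\Delta(w)|>(1+\eps)\sqrt{s\ell}\,\big)\le e^{-s}.$$
\end{proposition}

\begin{proof}
Let first $w\in(0,\infty)^N$. Take $S=\max(s,N)$, and let $\Omega_j$ be the event
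that \eqref{eq:var} holds for the index $j$. Outside an event of probability
$e^{-4S}$, we have $\pi\Delta(w)=\Xi(w)+o(\sqrt{s\ell})$. Put
$x=(1+\eps/2)\sqrt{s\ell}$. Corollary \ref{cor:lap} with $\lambda=\pm2x/\ell$
gives $\Prob(|\Xi(w)|>x)\le2e^{-x^2/\ell+o(N)}$, and the claim follows.

The bound is uniform in $w$, so it extends to the other weights by Fatou's
lemma. Indeed, for $w\in[0,\infty)^N$, $\Delta(w)$ is the limit of
$\Delta((w+\theta^2)/(1+\theta))$ as $\theta\downarrow0$. Infinite weights are
limits by definition.
\end{proof}

Cut $[0,1]$ into $N$ equal intervals, and take their preimages under $\vartheta$.
We call a product of $N$ such preimages a \emph{fine cell}. If $w^-$ and $w^+$
are the smallest and largest corners of the fine cell containing $w$, then
monotonicity and Lemma \ref{lem:det}(ii) give
$$\Delta(w^-)-C\le\Delta(w)\le\Delta(w^+)+C.$$
Proposition \ref{prop:tail}, with a slightly larger value of $s$, and a union
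bound yield the following.

\begin{corollary}\label{cor:cells}
Let $\cA\subset[0,\infty)^N$ be a deterministic set which meets at most $e^s$
fine cells, where $cN\le s\le2N\ell$. For every $\eps>0$, with probability
tending to $1$, we have $\pi\sup_{\cA}|\Delta|\le(1+\eps)\sqrt{s\ell}$.
\end{corollary}

\subsection{The case where $H$ has finite support}
Here $|\cW_N(H)|=e^{N\Ent(H)+o(N)}$. Along a ray $\{w/E:E>0\}$, each coordinate
is monotone, so the ray meets at most $N^2$ fine cells. The upper bound in
Theorem \ref{thm:H}(a) follows from \eqref{eq:scale} and Corollary
\ref{cor:cells}.

\subsection{The case of continuous weights}
There are $N^N$ fine cells. Hence, with probability tending to $1$,
\begin{equation}\label{eq:crude}
\sup_{w\in[0,\infty)^N}|\Delta(w)|\le\sqrt N\,\ell,\qquad\|Y\|\le C\sqrt N.
\end{equation}
The second bound is the standard one for sub-Gaussian matrices
\cite[Section 4.4]{Ver}. To get the right constant, we show that most weights can
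be rounded to a much coarser grid.

Let $\delta=N^{-1/4}\ell^{-2}$. Cut $[0,\infty)$ at the points $t$ such that
$\log(1+t)=l\delta$, $0\le l\le\lceil3\ell/\delta\rceil$. This gives
$N^{1/4+o(1)}$ intervals, the last of which is unbounded. We call a product of
$N$ of them a \emph{coarse cell}.

\begin{proposition}\label{prop:round}
Let $\cA\subset[0,\infty)^N$ be a deterministic set, stable under multiplication
by positive numbers, which meets at most $e^s$ coarse cells, with $s\le N\ell$.
For every $\eps\in(0,1)$, with probability tending to $1$,
$$\pi\sup_{\cA}|\Delta|\le(1+\eps)\sqrt{s\ell}+C\sqrt{N\ell}.$$
\end{proposition}

\begin{proof}
We work on the event \eqref{eq:crude}. In this proof $\eta=N^{-1/2}$ and
$z=1+\ii\eta$. Let $\Psi(w)=p+\frac1\pi\Imag\tr\log(M_N(w)-z)$ and
$$\Gamma(w)=\Psi(w)-\Psi_0(w)
=\int_0^\infty\Delta(w/E)\frac{\eta\,dE}{\pi((E-1)^2+\eta^2)}.$$
Put $\lambda=\exp\sqrt{\ell/N}$. The Cauchy kernel has mass $O(\ell^{-1/2})$
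outside $[1/\lambda,\lambda]$, and there we use \eqref{eq:crude}. Inside this
interval we use the monotonicity of $\cN$ and Lemma \ref{lem:det}(i). For all
$w$, we obtain
\begin{equation}\label{eq:smooth}
\Delta(w/\lambda)-C\sqrt{N\ell}\le\Gamma(w)\le\Delta(\lambda w)+C\sqrt{N\ell}.
\end{equation}

Let $R=(M_N(w)-z)^{-1}$. Then
$\pi\partial_i^2\Psi=-\Imag[(Y_i^\top RY_i/N)^2]$. With $|R|=(R^*R)^{1/2}$, this
gives
$$\sum_i(1+w_i)|\partial_i^2\Psi|^{1/2}
\le\tr\Big(\frac1NYY^\top+M_N(w)\Big)|R|\le CN+C\tr|R|.$$
The function $x\mapsto|x-z|^{-1}$ has total variation $2/\eta$. By
\eqref{eq:crude} and Lemma \ref{lem:det}(i),
$$\tr|R|\le p\int\frac{d\mu_w(x)}{|x-z|}+\frac{2\sqrt N\ell}\eta\le CN\ell.$$
Together with Lemma \ref{lem:det}(iii), this shows that, for all $w$,
\begin{equation}\label{eq:hess}
\sum_i(1+w_i)|\partial_i^2\Gamma(w)|^{1/2}\le CN\ell.
\end{equation}

Let $w\in\cA$ and choose a sign. Freeze the coordinates of $w$ which lie in the
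unbounded interval, and let each other coordinate vary in the closure of its
interval. On this compact set, let $\tilde w$ be a maximum point of
$$x\longmapsto\pm\Gamma(x)+\ell^4\sum_i\Big(\frac{x_i-w_i}{1+w_i}\Big)^2.$$
The added term is $O(\ell^4N\delta^2)=O(\sqrt N)$, so that
$\pm\Gamma(w)\le\pm\Gamma(\tilde w)+C\sqrt N$. Suppose that a coordinate
$\tilde w_i$ is not frozen and lies in the interior of its interval. The second
order condition at the maximum then gives
$(1+w_i)^2|\partial_i^2\Gamma(\tilde w)|\ge2\ell^4$. By \eqref{eq:hess}, there are
at most $CN/\ell$ such coordinates.

Let $\cA'$ be the deterministic set of all points, in the closure of a coarse
cell meeting $\cA$, which have at most $CN/\ell$ coordinates in the interior of a
bounded interval. We have shown that
$\sup_\cA|\Gamma|\le\sup_{\cA'}|\Gamma|+C\sqrt N$. Let
$\cA''=\lambda\cA'\cup\lambda^{-1}\cA'$. Two applications of \eqref{eq:smooth}
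give
$$\sup_\cA|\Delta|\le\sup_{\cA''}|\Delta|+C\sqrt{N\ell}.$$
If $t$ lies in the unbounded interval, then $\vartheta(\lambda^{\pm1}t)<1/N$.
Every other coordinate of a point of $\cA'$ is a left endpoint, a right endpoint,
or one of the $CN/\ell$ exceptions. Hence $\cA''$ meets at most
$2e^s3^NN^{CN/\ell}\le e^{s+C'N}$ fine cells. We conclude with Corollary
\ref{cor:cells}.
\end{proof}

For $\cA=[0,\infty)^N$ we have $s=(\frac14+o(1))N\ell$. This is the upper bound
in Theorem \ref{thm:all}.

Let now $H$ be as in Theorem \ref{thm:H}(b), and write $d=d(H)$. For
$w\in\cW_N(H)$, the masses given by $H_w$ and $H$ to any interval differ by
$O(1/N)$. Let $\delta'=N^{-a+o(1)}$ with $0\le a\le1/4$. Stirling's formula,
applied to a multinomial coefficient with $O(1/\delta')$ classes, gives
\begin{equation}\label{eq:count}
\#\big\{\lfloor w/\delta'\rfloor:w\in\cW_N(H)\big\}=e^{(ad+o(1))N\ell},
\end{equation}
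where integer parts are taken coordinatewise. So $\cW_N(H)$ is covered by
$e^{(d/4+o(1))N\ell}$ cubes of side $\delta$. Pick a point of $\cW_N(H)$ in each
cube. The ray through this point meets at most $N^2$ coarse cells. The maps
$t\mapsto\log(1+t/E)$ are Lipschitz on the support of $H$, uniformly in $E>0$.
Thus the rays through the other points of $\cW_N(H)$ in the same cube meet at
most $N^2e^{CN}$ coarse cells, where $C$ depends on $H$. Proposition
\ref{prop:round} applies with $s=(d/4+o(1))N\ell$. This is the upper bound in
Theorem \ref{thm:H}(b), and it settles the case $d=0$.

\section{Proof of the lower bounds}\label{sec:lower}

In this section the constants may depend on $H$ and $E$. Since $H\ne\delta_0$,
there exists $E>0$ at which the density of $\mu_{\gamma,H}$ is positive. Fix such
a point and a sequence $E_N\to E$. By \eqref{eq:scale} and Section
\ref{sec:trunc}, it suffices to bound $\max_{w\in\cW_N(H)}\pm\Delta(w/E_N)$ from
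below, for both signs.

If $0$ is an atom of $H$, we replace the zero weights with $N^{-3}$ and call the
result $\tilde w$. As $\|Y\|^2\le N^3$, we have
$$\cN\big(\tilde w/(E_N+1/N)\big)\le\cN(w/E_N)\le\cN(\tilde w/E_N).$$
The three corresponding values of $\cN_0$ differ by $O(1)$. So we may assume that
the weights are positive. After dividing them by $E_N$, and rescaling $H$
accordingly, we are in the following situation:
\begin{equation}\label{eq:setting}
\parbox{0.85\textwidth}{The weights are rearrangements of a deterministic vector
$w^0\in(0,C]^N$, with $H_{w^0}\Rightarrow H$, and the density of
$\mu_{\gamma,H}$ is positive at $1$.}
\end{equation}

\subsection{Decorrelation}

\begin{lemma}\label{lem:sep}
Assume \eqref{eq:setting}. There is a sequence $\eps_N\to0$ with the following
property. Let $w,w'$ be rearrangements of $w^0$, and suppose that the conclusions
of Proposition \ref{prop:flow} hold for the pairs $(w,w)$, $(w,w')$ and
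$(w',w')$. If
\begin{equation}\label{eq:range}
\ell\kappa_*\le p-j\le|w-w'|^2/\ell,
\end{equation}
then $\|D_j(w)-D_j(w')\|_\HS^2\ge(1-\eps_N)/(p-j)$.
\end{lemma}

\begin{proof}
We first show that $b$ converges to a nonreal limit. By \eqref{eq:g},
$b(\ii\eta)$ is the unique root in the lower half plane of
$$1-b=\int\frac{bt\,dH_{w^0}(t)}{(\gamma_Nb-\ii\eta)t-1}.$$
As $N\to\infty$ and $\eta\to0$, the right side converges locally uniformly in
$b$. Its limit is bounded along $b\to-\ii\infty$, so the limiting equation is not
an identity. By \eqref{eq:MP}, it has the root $-m(1)$, where $m$ is the Stieltjes
transform of $\mu_{\gamma,H}$, and $\Imag m(1)>0$. By Hurwitz's theorem,
$b(\ii\eta_N)\to-m(1)$ for every sequence $\eta_N\downarrow0$. Taking
$\eta_N=N^{-1/4}$ shows that the number $\eta$ chosen in Section \ref{sec:flow} is
at most $N^{-1/4}$. Therefore $b\to-m(1)$ and $\rho\ge c$.

In the range \eqref{eq:range} we then have
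$$\kappa_j\ge\kappa_*,\qquad h_j=\frac{1+o(1)}{p-j},\qquad p-j\le\frac{CN}\ell.$$
Write $B_0=\diag(u)/N$, with $u_i=bw_i/((\gamma_Nb-\ii\eta)w_i-1)$, and define
$u'$ similarly. Since the weights are bounded, $|u-u'|\ge c|w-w'|$. Since
$\av(u)=\av(u')=1-b$, we also have
$|u-\overline{u'}|^2\ge4N(\Imag b)^2\ge cN$. For $t_0=\tr B_0\overline{B_0'}$,
$$\Real(1-jt_0)=1-jh_0+\frac j{2N^2}|u-u'|^2\ge\frac cN|u-u'|^2.$$
Hence $|\hat t_j|\le C/|w-w'|^2=o(h_j)$. The same computation with
$\overline{u'}$ in place of $u'$ gives $|\hat t_j|\le C/N=o(h_j)$ for
$t_0=\tr B_0B_0'$. This last bound also holds for the pairs $(w,w)$ and
$(w',w')$.

We now use the identity
$2\tr(\Imag B\,\Imag B')=\Real\tr B\overline{B'}-\Real\tr BB'$. By
\eqref{eq:norms} and Proposition \ref{prop:flow}(a),(b), we get
$\|\Imag B_j-\Imag B_j'\|_\HS^2=(1+o(1))h_j$. By Proposition \ref{prop:flow}(c),
removing the diagonals changes this by $o(h_j)$. All these estimates are uniform
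in $w,w',j$.
\end{proof}

\subsection{Comparison with a Gaussian process}

\begin{proposition}\label{prop:low}
Assume \eqref{eq:setting}. Let $cN\le s\le N\ell$ and $S=\max(s,N)$. Let $\cV$ be
a deterministic set of at most $e^s$ rearrangements of $w^0$. Let $G_j$,
$0\le j<p$, be independent centered Gaussian processes on $\cV$, with variances
at most $1$. Suppose that, for all $j,w,w'$, either $G_j(w)=G_j(w')$, or
\eqref{eq:range} holds and
$$\E(G_j(w)-G_j(w'))^2\le\frac{2(1-\eps_N)}{p-j}.$$
Suppose also that $\E\max_\cV\sum_jG_j\ge(1-\theta)\sqrt{s\ell}$ for a fixed
$\theta>0$ and all large $N$. Then, for both signs,
$$\limsup_{N\to\infty}\Prob\Big(\max_{w\in\cV}\pm\pi\Delta(w)
\le(1-2\sqrt\theta)\sqrt{s\ell}\Big)\le\sqrt\theta.$$
\end{proposition}

\begin{proof}
We treat the plus sign. For the other one, replace $D_j$ with $-D_j$. Let
$\Omega_j\in\cF_j$ be the event that, for the index $j$, \eqref{eq:var} holds for
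all $w\in\cV$ and the conclusion of Lemma \ref{lem:sep} holds for all pairs
satisfying \eqref{eq:range}. With probability at least $1-e^{-2S}$, Proposition
\ref{prop:flow} holds for all pairs in $\cV$. In that case all the $\Omega_j$
occur and, with $\Xi$ as in Corollary \ref{cor:lap},
$$\max_\cV|\pi\Delta-\Xi|=o(\sqrt{s\ell}).$$

Take the $G_j$ independent of $Y$, and set
$$\Phi_j=\E\log\sum_{w\in\cV}\exp\Big(\sqrt S\Big[\sum_{l<j}
\mathbf 1_{\Omega_l}y_l^\top D_l(w)y_l+\sum_{j\le l<p}G_l(w)\Big]\Big).$$
To compare $\Phi_{j+1}$ with $\Phi_j$, we condition on $\cF_j$ and on
$(G_l)_{l>j}$. The terms with $l\ne j$ define, after normalization, a probability
measure $\nu$ on $\cV$. On $\Omega_j$, Proposition \ref{prop:comp} allows us to
replace $y_j^\top D_j(w)y_j$ with a Gaussian process $G'(w)$, at a cost
$C\ell^{-5}(1+S\sigma_j^2)$. This process satisfies
$$\E(G'(w)-G'(w'))^2=2\|D_j(w)-D_j(w')\|_\HS^2\ge\E(G_j(w)-G_j(w'))^2.$$
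It follows that
$\E\log\int e^{\sqrt SG'}d\nu\ge\E\log\int e^{\sqrt SG_j}d\nu$. Indeed, along the
Gaussian interpolation between the two processes, the derivative is $S/4$ times
an average of the differences of these variances, as in the proof of the
Sudakov--Fernique inequality \cite{Cha}. Outside $\Omega_j$, the loss is at most
$S/2$ by Jensen's inequality. Summing over $j$, we obtain
$\Phi_p\ge\Phi_0-o(S)$. Since $\log|\cV|\le S$,
$$\E\max_\cV\Xi\ge\E\max_\cV\sum_jG_j-2\sqrt S.$$

Let $Z=\max_\cV\Xi/\sqrt{s\ell}$, so that $\E Z\ge1-\theta-o(1)$. Corollary
\ref{cor:lap} with $\lambda=2\sqrt{s/\ell}$ gives
$\E e^{2s(Z-1)}\le e^{o(N)}$. Hence $\E(Z-1)_+\to0$, and
$\E(1-Z)_+\le\theta+o(1)$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Choice of the weights and conclusion}
We use the fact that the expected maximum of $n$ independent standard Gaussian
variables is $(1+o(1))\sqrt{2\log n}$. We describe the sets $\cV$ as subsets of
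$\cW_N(H)$. The reduction to \eqref{eq:setting} changes distances only by bounded
factors.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:H}(a)]
Let $s=N\Ent(H)$ and fix $\theta\in(0,1)$. If $\alpha>0$ is small enough, a
Hamming ball of radius $\alpha N$ contains at most $e^{\theta s/2}$ points of
$\cW_N(H)$. A greedy choice thus gives a set $\cV$ of
$\lceil e^{(1-\theta)s}\rceil$ points, any two of which differ in at least
$\alpha N$ coordinates. In particular $|w-w'|^2\ge c\alpha N$ for distinct
$w,w'\in\cV$.

For $\ell\kappa_*\le p-j\le N/\ell^2$, let the $G_j(w)$, $w\in\cV$, be
independent with variance $(1-\eps_N)/(p-j)$. For the other indices, let $G_j=0$.
The sums $\sum_jG_j(w)$ are independent with variance $(1+o(1))\ell/2$. Their
expected maximum is $(1+o(1))\sqrt{(1-\theta)s\ell}$, so Proposition
\ref{prop:low} applies. We let $\theta\to0$ and divide by $\pi p$.
\end{proof}

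\begin{proof}[Proof of the lower bound in Theorem \ref{thm:H}(b)]
We may assume that $d>0$. Let $s=dN\ell/4$ and fix an integer $R\ge4$. Put
$n=\lfloor\ell/(4R\log2)\rfloor$ and
$$\delta_r=2^{-rn}=N^{-r/(4R)+o(1)},\qquad0\le r\le R.$$
The vectors $\lfloor w/\delta_r\rfloor$, $w\in\cW_N(H)$, form the level $r$ of a
forest, in which the parent of $\lfloor w/\delta_r\rfloor$ is
$\lfloor w/\delta_{r-1}\rfloor$. Permutations of the coordinates act transitively
on each level. By \eqref{eq:count}, every vertex of level less than $R$ has
therefore $e^{(1+o(1))s/R}$ children.

A Euclidean ball of radius $2\sqrt N$ contains at most $e^{CN}=e^{o(s)}$ points
of $\mathbb Z^N$. So we can select, for each vertex, $e^{(1+o(1))s/R}$ children
at mutual distances at least $2\sqrt N$. We start from one vertex of level $0$,
keep only the selected children, and stop at level $R-2$. For each leaf we choose
one corresponding $w\in\cW_N(H)$. This defines $\cV$, and $|\cV|\le e^s$. If the
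ancestors of $w,w'\in\cV$ at level $r$ are different, then their lines of descent
separate at some level $r'\le r$. Consequently
$$|w-w'|\ge\delta_{r'}\big(2\sqrt N-\sqrt N\big)\ge\delta_r\sqrt N.$$

For $1\le r\le R-2$, let $J_r$ be the set of indices $j$ such that
$$N\delta_{r+1}^2<p-j\le N\delta_r^2/\ell^2.$$
These sets are disjoint, and $\sum_{j\in J_r}1/(p-j)=(1+o(1))\ell/(2R)$. For each
$j\in J_r$, attach to the vertices of level $r$ independent centered Gaussian
variables with variance $(1-\eps_N)/(p-j)$. Let $G_j(w)$ be the variable attached
to the ancestor of $w$. For the other indices, let $G_j=0$. Since
$N\delta_{R-1}^2\ge N^{1/2+1/(2R)}\ge\ell\kappa_*$, condition \eqref{eq:range}
holds whenever $G_j(w)\ne G_j(w')$.

We descend the tree by choosing, at each level $r$, the child for which the sum
over $j\in J_r$ of the attached variables is largest. This gives
$$\E\max_\cV\sum_jG_j\ge(1+o(1))(R-2)\sqrt{2\cdot\frac sR\cdot\frac\ell{2R}}
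=\Big(1-\frac2R+o(1)\Big)\sqrt{s\ell}.$$
We apply Proposition \ref{prop:low} with $\theta=3/R$ and let $R\to\infty$. Since
$\sqrt{s\ell}=\frac12\sqrt{dN}\,\ell$, this is the announced lower bound.
\end{proof}

Together with Section \ref{sec:upper}, this proves Theorem \ref{thm:H}. The lower
bound in Theorem \ref{thm:all} follows from Theorem \ref{thm:H}(b), applied to
the uniform law on $[(a_1+a_2)/2,a_2]$.

\end{document}
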